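# The Limits of Lifted Inference: No Dichotomy and No Complete Rule Set for Symmetric Weighted Model Counting

Claude

*Autonomous unpublished manuscript*

## Abstract

We study which sentences admit polynomial-time Weighted First-Order Model Counting (WFOMC) when the weights depend only on the relation name. We prove four results. First, every counting problem with unary input is polynomial-time equivalent to WFOMC for an equality-free CNF sentence with three variables, at every choice of probabilities in $(0,1)$. The same holds for unions of conjunctive queries with disequalities, and for graphs with finitely many forbidden induced subgraphs. Second, unless $\#\mathrm P_1\subseteq\mathrm{FP}$, none of these languages has a complexity dichotomy, and no effective set of lifted inference rules covers its tractable sentences. Third, a single algorithm that is fast on every tractable sentence, without having to recognize them, exists if and only if #SAT has an optimal algorithm. Finally, with no complexity assumption, it is undecidable whether two finite lists of forbidden induced subgraphs admit the same number of labeled graphs of every size.

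## 1 INTRODUCTION

Weighted first-order model counting (WFOMC) asks for the total weight of the models of a sentence over a finite domain. Exact inference in Markov logic networks and in probabilistic databases (PDBs) reduces to it. A *lifted* algorithm solves the problem for a fixed sentence in time polynomial in the domain size. A central goal of the area is to classify the sentences for which this is possible, and to find inference rules that handle all of them.

When every tuple has its own probability, this goal has been reached for unions of conjunctive queries. A short list of rules either evaluates the query or fails, and failure implies #P-hardness (Dalvi and Suciu, 2012). Gribkoff, Van den Broeck, and Suciu (2014) extended these rules to CNF sentences with negation. They then asked whether the rules, together with atom counting, are complete in the *symmetric* case, where all tuples of a relation share one probability. They found a tractable clause that the rules miss,

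$$S(x_1,y_1)\vee\neg S(x_1,y_2)\vee\neg S(x_2,y_1)\vee S(x_2,y_2),$$

and concluded that further operators are needed. Many operators and tractable classes have been found since. We show that, unless every sentence is tractable, this list can never be completed.

For unrestricted first-order logic, negative results of this kind follow from Trakhtenbrot's theorem. That argument is unavailable for CNF, where satisfiability and implication are decidable. There is also a structural obstacle. The models of a CNF are closed under deleting elements, so a CNF that describes a computation also describes all its fragments. A hardness proof may filter out the fragments by a special choice of weights. To give a sentence a *prescribed* complexity, we must count the fragments too, exactly and for all weights.

Our first contribution, in Section 3, is a CNF whose fragments can be counted. Broken computations are accepted exactly half of the time, and the cardinalities of the relations carry no information about the computation.

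Our second and main contribution, in Section 4, is a universality theorem. Each of three small languages realizes the complexity of every counting problem with unary input.

Our third contribution, in Section 5, derives the consequences for lifted inference. If any sentence is intractable, then some sentences have intermediate complexity, and the tractable sentences cannot be enumerated. We also show that if any algorithm is fast on all tractable sentences, then so is some *propositional* model counter applied to their groundings.

## 2 BACKGROUND

### 2.1 RELATIONAL LOGIC

Vocabularies are finite and relational, without constants. A CNF is a conjunction of universally quantified clauses. We consider three languages.

- **CNF³** consists of the CNFs without equality that use three variables and only binary predicates.
- **IND** consists of the sentences "$E$ is a simple graph with no induced subgraph isomorphic to a member of $\mathcal H$", for a finite list $\mathcal H$ of graphs. These are CNFs with equality over one binary predicate.
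- **UCQ$^{\neq}$** consists of the disjunctions of existentially quantified conjunctions of atoms and disequalities. No relational atom is negated.

### 2.2 SYMMETRIC WEIGHTED MODEL COUNTING

A symmetric PDB has a domain $[n]=\{1,\dots,n\}$ and a vector $p$ with one rational probability per predicate. Ground atoms are independent. We write $\Pr_n(Q;p)$ for the probability of $Q$, and call $p$ *interior* if its entries lie in $(0,1)$.

The problem $\mathrm{Sym}(Q)$ is to compute $\Pr_n(Q;p)$ from $n$ in unary and $p$ in binary. In the problem $\mathrm{Sym}_p(Q)$, the vector $p$ is fixed. Thus $\mathrm{Sym}_{1/2}(Q)$ is unweighted model counting, up to normalization. We call $Q$ *liftable* if $\mathrm{Sym}(Q)\in\mathrm{FP}$.

### 2.3 COUNTING WITH UNARY INPUT

A *counting machine* $M$ is a nondeterministic Turing machine with unary input and an explicit polynomial clock. The functions that count the accepting runs of such machines form the class $\#\mathrm P_1$ (Valiant, 1979). The standard assumption in symmetric WFOMC is $\#\mathrm P_1\not\subseteq\mathrm{FP}$. Its failure would imply $\mathrm E=\mathrm{NE}$ (Book, 1974).

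Let $\mathrm{gap}_M(n)$ be the number of accepting runs on $1^n$ minus the number of rejecting runs. Every counting function is a gap function. Gap functions, on arbitrary inputs, are effectively closed under differences, products, and sums over all strings of polynomial length (Fenner et al., 1994).

We write $\le$ for polynomial-time Turing reducibility and $\equiv$ for reducibility in both directions.

**Fact 2.1.** *For every first-order sentence $Q$, the problem $\mathrm{Sym}(Q)$ reduces to a function in $\#\mathrm P_1$.*

*Proof.* It suffices to know the number of models on $[n]$ with each possible vector of relation cardinalities. Iterated pairing encodes $n$ and this vector as one integer of magnitude polynomial in $n$. A machine decodes that integer, guesses a structure, and checks it. ∎

## 3 THE SENTENCE $Q_M$

We translate a counting machine $M$ into a sentence $Q_M$ of CNF³ and compute its probability.

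### 3.1 DEFINITIONS

An *array* consists of a finite set $\Sigma$ of messages containing a symbol $\bot$, a finite set $\Gamma$ of guesses, and two functions

$$\mu:\Sigma^2\times\Gamma\to\Sigma,\qquad o:\Sigma^2\times\Gamma\to\{0,1\}.$$

A *run of size* $m\ge2$ assigns a state $s_{ij}=(a_{ij},b_{ij},\gamma_{ij})\in\Sigma^2\times\Gamma$ to every cell $(i,j)$ with $1\le i<j\le m$, subject to

$$a_{i,i+1}=b_{i,i+1}=\bot,\qquad a_{ij}=\mu(s_{i,j-1}),\quad b_{ij}=\mu(s_{i+1,j})\quad(j-i\ge2).$$

The guesses $\gamma_{ij}$ are arbitrary and determine the run. The *gap* of the array is

$$g(m)=\sum_{\text{runs of size }m}(-1)^{o(s_{1m})}.$$

### 3.2 PREPROCESSING

**Lemma 3.1.** *From $M$ one can compute an array with $g\equiv\mathrm{gap}_M$, together with both reductions.*

This is a standard tableau encoding, which we give in the appendix.

### 3.3 COUNTING BROKEN COMPUTATIONS

A CNF can require that only consecutive elements of an order be linked. It cannot require that all of them be linked. We therefore make links optional.

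A *diagram* on $[m]$ assigns to every pair $x<y$ a *letter*. The letter consists of a state $s_{xy}=(a_{xy},b_{xy},\gamma_{xy})$ and three bits: a *link* $\ell_{xy}$, a *test* $e_{xy}$, and a *mask* $c_{xy}$. The following rules must hold, (R1) and (R5) for all $x<y$, and the others for all $x<y<z$.

- **(R1)** If $\ell_{xy}=1$, then $a_{xy}=b_{xy}=\bot$ and $c_{xy}=0$.
- **(R2)** $\ell_{xz}=0$ and $e_{xy}=e_{yz}=0$.
- **(R3)** If $\ell_{yz}=1$, then $a_{xz}=\mu(s_{xy})$ and $c_{xz}=c_{xy}$.
- **(R4)** If $\ell_{xy}=1$, then $b_{xz}=\mu(s_{yz})$.
- **(R5)** If $e_{xy}=1$, then $c_{xy}=o(s_{xy})$.

Let $\delta(m)$ be the number of diagrams on $[m]$. In particular $\delta(0)=\delta(1)=1$.

**Lemma 3.2.** *For $m\ge2$,*

$$\delta(m)=\frac{3U(m)+g(m)}2,\qquad\text{where}\quad U(m)=|\Gamma|^{\binom m2}\prod_{i=1}^{m-1}\bigl(1+2^i|\Sigma|^m\bigr).$$

*Consequently $\delta\equiv\mathrm{gap}_M$.*

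*Proof.* Rule (R2) says exactly that links occur only on pairs $(i,i+1)$, and that a test occurs only on $(1,m)$.

Fix the test bit and the links, and ignore (R5). Fill in the cells in order of increasing $z-x$. The entries $a_{xz}$ and $c_{xz}$ have one permitted value if the link $(z-1,z)$ is present, and are free otherwise. The entry $b_{xz}$ has one permitted value if the link $(x,x+1)$ is present, and is free otherwise. All guesses are free.

A missing link $(i,i+1)$ therefore frees $i$ entries $a$, $i$ entries $c$, and $m-i$ entries $b$. It contributes a factor $2^i|\Sigma|^m$. Summing over the sets of links gives $U(m)$ assignments. When $e_{1m}=0$, all of them are diagrams.

Now let $e_{1m}=1$. Suppose some link is missing, and let $(i,i+1)$ be the first missing one. Flip $c_{1z}$ for all $z>i$. This involution preserves (R1)–(R4) and all states, and it changes $c_{1m}$. Hence exactly half of these assignments satisfy (R5).

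If no link is missing, the assignments are the runs of the array, and $c_{1m}=0$. The number satisfying (R5) is $\bigl(|\Gamma|^{\binom m2}+g(m)\bigr)/2$. In total, $(U(m)+g(m))/2$ diagrams have $e_{1m}=1$. ∎

### 3.4 HIDING THE DIAGRAM FROM THE WEIGHTS

If each letter had its own predicate, the weights would reveal how often each letter occurs, and the refined count might be hard. We avoid this by storing every bit as the *direction* of an edge.

Encode the letters injectively by strings of $t-1$ bits, and take binary predicates $T_1,\dots,T_t$. Abbreviate $T_1(x,y)$ by $x\prec y$, and $\neg T_1(x,y)\wedge\neg T_1(y,x)$ by $x\sim y$. The sentence $Q_M$ states the following for all $x,y,z$ and each $j$.

1. $\neg(x\prec y\wedge y\prec x)$, and $x\prec z\Rightarrow(x\prec y\vee y\prec z)$.
2. If $x\sim y$, then $\neg T_j(x,y)$ and $T_j(x,z)\Leftrightarrow T_j(y,z)$.
3. If $x\prec y$, then exactly one of $T_j(x,y)$ and $T_j(y,x)$ holds.
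4. If $x\prec y$, then $T_2(x,y),\dots,T_t(x,y)$ encode a letter. These letters obey (R1)–(R5), with $\prec$ in place of $<$.

Each condition is quantifier-free, so $Q_M$ can be written in CNF³ without new predicates.

**Proposition 3.3.** *Let $u=\prod_jp_j(1-p_j)$ and $v=\prod_j(1-p_j)$, where $p_j$ is the probability of $T_j$. Then*

$$\Pr\nolimits_n(Q_M;p)=\sum_{m=0}^nW(n,m)\,\delta(m),$$

*where $W(0,0)=1$, $W(n,0)=0$ for $n>0$, and*

$$W(n,m)=\sum_{k=1}^n\binom nk u^{k(n-k)}v^{k^2}\,W(n-k,m-1)\qquad(m\ge1).$$

*Proof.* Condition 1 says that $\prec$ partitions $[n]$ into linearly ordered blocks. Conditions 2 and 3 say that each $T_j$ is a tournament on the blocks. By Condition 4, a model is thus an ordered partition into $m$ blocks together with a diagram on $[m]$.

If the block sizes are $n_1,\dots,n_m$, the probability of the model is $u^{\sum_{i<j}n_in_j}\,v^{\sum_in_i^2}$, whatever the diagram. The recurrence sums this quantity by choosing the first block. ∎

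## 4 MAIN COMPLEXITY RESULT

Earlier work identified the two extremes of symmetric WFOMC.

**Theorem 4.1** (Van den Broeck, 2011; Van den Broeck et al., 2014; Beame et al., 2015). *Every first-order sentence with two variables is liftable. Some first-order sentence with three variables has a $\#\mathrm P_1$-complete model counting problem.*

Our main result is that every counting problem between these extremes also occurs, and occurs in very restricted languages.

**Theorem 4.2.** *Let $\mathcal L$ be CNF³, IND, or UCQ$^{\neq}$. From a counting machine $M$ one can compute a sentence $Q\in\mathcal L$ such that, for every interior $p$,*

$$\mathrm{Sym}_p(Q)\equiv\mathrm{Sym}(Q)\equiv\mathrm{gap}_M.$$

*The reductions can be computed from $M$ and $p$.*

We prove the theorem in Section 7.

## 5 CONSEQUENCES FOR LIFTED INFERENCE

Throughout this section, $\mathcal L$ is any one of the three languages.

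### 5.1 THERE IS NO DICHOTOMY AND NO COMPLETE RULE SET

**Theorem 5.1.** *The following are equivalent.*

1. $\#\mathrm P_1\subseteq\mathrm{FP}$.
2. *For every $Q\in\mathcal L$, the problem $\mathrm{Sym}(Q)$ is in FP or is $\#\mathrm P_1$-hard.*
3. *The liftable sentences of $\mathcal L$ are recursively enumerable.*

*If these statements fail, liftability in $\mathcal L$ is $\Sigma^0_2$-complete.*

Consider any system of lifted inference rules whose derivations are finite and checkable, and in which a derivation for $Q$ guarantees polynomial-time evaluation. Its derivable sentences are recursively enumerable. Unless $\#\mathrm P_1\subseteq\mathrm{FP}$, the system therefore misses a liftable sentence of $\mathcal L$. This applies in particular to every such extension of the algorithm Sym-Lift$^{\mathrm R}$ of Gribkoff et al. (2014).

*Proof.* If (1) holds, every sentence is liftable by Fact 2.1, so (2) and (3) hold.

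Otherwise fix $F\in\#\mathrm P_1\setminus\mathrm{FP}$. We use the delayed diagonalization of Ladner (1975). We define a stage function $r$, and set $f(n)=F(n)$ when $r(n)$ is even and $f(n)=0$ when $r(n)$ is odd. The requirements are:

- $R_{2i}$: the $i$-th clocked polynomial-time machine differs from $f$ on some input.
- $R_{2i+1}$: the $i$-th clocked polynomial-time oracle machine, with oracle $f$, differs from $F$ on some input.

Let $r(0)=0$. To obtain $r(n+1)$, run $n$ steps of an exhaustive search for a witness to $R_{r(n)}$. The search uses only $f(0),\dots,f(n)$, and evaluates $F$ by brute force within its budget. Set $r(n+1)=r(n)+1$ if it succeeds, and $r(n+1)=r(n)$ otherwise. Then $r$ is computable in time polynomial in $n$, so $f\in\#\mathrm P_1$.

If $r$ stays at some value forever, the corresponding requirement has no witness. At an even value, $f$ is then in FP and agrees with $F$ almost everywhere. At an odd value, $f$ has finite support and $F\le f$. Both cases put $F$ in FP. Hence all requirements are met, so $f\notin\mathrm{FP}$ and $F\not\le f$. Theorem 4.2 turns $f$ into a counterexample to (2).

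Next, given a program $X$, change the odd stages: leave stage $2i+1$ once $X$ has enumerated more than $i$ distinct numbers within $n$ steps. Even stages still terminate. If $X$ enumerates a finite set, then $f$ has finite support. Otherwise every $R_{2i}$ is met and $f\notin\mathrm{FP}$.

By Theorem 4.2, the finiteness problem, which is $\Sigma^0_2$-complete, many-one reduces to liftability. So (3) fails. Finally, liftability is in $\Sigma^0_2$, since it says that some clocked machine is correct on all inputs. ∎

### 5.2 A COMPLETE ALGORITHM WOULD MAKE LIFTING UNNECESSARY

Theorem 5.1 leaves room for an algorithm that is fast on all liftable sentences without certifying that it is. Call an algorithm with input $(Q,1^n,p)$ *complete* for a language if it never returns a value other than $\Pr_n(Q;p)$, and if for each liftable $Q$ in the language it answers in polynomial time. The polynomial may depend arbitrarily on $Q$.

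Let #SAT be the problem of counting the satisfying assignments of a propositional formula. An algorithm $O$ for #SAT is *optimal* if, for every algorithm $B$ for #SAT, there is a polynomial $\pi$ such that

$$\mathrm{time}_O(\phi)\le\pi\bigl(\mathrm{time}_B(\phi)+|\phi|\bigr)\quad\text{for all }\phi.$$

**Theorem 5.2.** *The following are equivalent.*

1. *Some algorithm is complete for $\mathcal L$.*
2. *#SAT has an optimal algorithm.*
3. *Grounding the input and running one fixed #SAT algorithm is complete for all of first-order logic.*

*Proof.* (2)⇒(3). Represent a ground atom of probability $a/b$ by a block of bits that encodes an integer in $[0,b)$. The atom is true when that integer is less than $a$. This yields a formula $\phi_{Q,n,p}$ whose model count is $\Pr_n(Q;p)$ times a known integer. We record $n$ and $p$ in the variable names, so that for fixed $Q$ these formulas can be recognized in polynomial time.

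If $Q$ is liftable, one algorithm for #SAT uses the lifted algorithm on these formulas and brute force on all others. An optimal algorithm is therefore polynomial on them too.

(3)⇒(1) is immediate.

(1)⇒(2). For a deterministic program $B$, whose outputs we read as integers, let

$$f_B(n)=\sum_\phi\bigl(B(\phi)-\#\phi\bigr)^2.$$

The sum ranges over the formulas of length at most $n$ on which $B$ halts within $n$ steps. By the closure properties in Section 2.3, we can compute from $B$ a counting machine with gap $f_B$. Theorem 4.2 then gives a sentence $Q^B\in\mathcal L$.

On input $\phi$, the algorithm $O$ dovetails one process for each program $B$, giving each process a fixed positive share of the time. The process runs $B$ on $\phi$. If $B$ halts after $k$ steps, the process computes $f_B(\max(k,|\phi|))$ by calling the complete algorithm on $Q^B$. If this value is zero, $O$ returns $B(\phi)$.

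A sum of squares vanishes only when every term does, so any answer of $O$ is correct. If $B$ computes #SAT, then $f_B$ is identically zero and $Q^B$ is liftable. The process for $B$ then answers in time polynomial in $k+|\phi|$. Hence $O$ is optimal. ∎

These statements have a consequence in proof complexity. Any tautology checker extends to a #SAT algorithm that returns zero on negated tautologies and otherwise uses brute force. An optimal #SAT algorithm thus gives a checker that is optimal on tautologies. Such a checker exists if and only if there is a p-optimal propositional proof system (Krajíček and Pudlák, 1989), and it is commonly conjectured that there is none.

### 5.3 EQUALITY OF COUNTS IS UNDECIDABLE

The next result uses no complexity assumption.

**Theorem 5.3.** *It is undecidable whether two sentences of CNF³ have the same number of models on $[n]$ for every $n$. It is also undecidable whether two finite lists of forbidden induced subgraphs admit the same number of graphs on $[n]$ for every $n$.*

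*Proof.* Given a program $X$, let $\mathrm{gap}_M(n)$ be $1$ if $X$ halts within $n$ steps, and $0$ otherwise. Take the array for $M$, and a copy with $o$ replaced by $1-o$. Their gaps are $g$ and $-g$. By equation (3) in the appendix, $g$ is identically zero exactly when $X$ never halts. By Lemma 3.2, this is exactly when the two sequences $\delta$ coincide.

Proposition 3.3 and Section 7.2 express the model counts as linear transforms of $\delta$. These transforms depend only on $t$, and they are triangular with nonzero leading coefficients. So the model counts coincide exactly when the sequences $\delta$ do. ∎

## 6 EXTENSIONS AND LIMITATIONS

### 6.1 OTHER NOTIONS OF LIFTABILITY

Some authors fix the weights, some allow negative weights, and some add cardinality constraints. These choices make no difference for the sentences of Theorem 4.2. An oracle for $\mathrm{gap}_M$ gives the entire polynomial $\Pr_n(Q;\cdot)$ by interpolation, and hence the number of models with any prescribed cardinalities. Conversely, any one interior $p$ suffices to recover $\mathrm{gap}_M$.

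### 6.2 WHAT REMAINS OPEN

The assumption $\#\mathrm P_1\not\subseteq\mathrm{FP}$ is necessary by Theorem 5.1. Under it, three variables cannot be reduced to two, by Theorem 4.1.

Our results do not cover single clauses, or unions of conjunctive queries without disequalities. The proof for UCQ$^{\neq}$ relies on disequalities to make a relation injective. We also make no claim about asymmetric weights, which can inspect the bits hidden in Section 3.4.

## 7 PROOF OF THEOREM 4.2

Fix $M$, and let $\delta$, $t$ and $Q_M$ be as in Section 3. All constructions below are effective.

### 7.1 THREE-VARIABLE CNF

Say that $Q$ *represents* $\delta$ if, for all $n\ge1$ and all interior $p$,

$$\Pr\nolimits_n(Q;p)=\sum_{m=0}^nW(n,m,p)\,\delta(m),$$

where $W$ is computable in time polynomial in $n$ and the length of $p$, and $W$ is *triangular*. This means that there are integers $\alpha\ge1$, $\beta\ge0$ and $m_0$ such that, for $m\ge m_0$ and $n=\alpha m+\beta$, the last nonzero coefficient in the sum is that of $\delta(m)$. Since $\delta(0)=1$, any polynomial-time additive term can be absorbed into $W(n,0,p)$.

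**Lemma 7.1.** *If $Q$ represents $\delta$, then $\delta\le\mathrm{Sym}_p(Q)\le\mathrm{Sym}(Q)\le\delta$ for every interior $p$.*

*Proof.* For the first reduction, compute the values of $\delta$ below $m_0$ by brute force and solve for the others in increasing order. They are integers with $O(m^2)$ bits. The second reduction is trivial.

The third follows from the displayed formula when the input is interior. Since $\Pr_n(Q;\cdot)$ is a polynomial of degree $n^{O(1)}$ in a fixed number of variables, its other values follow by interpolation. ∎

By Lemma 3.2, it remains to represent $\delta$ in each language. For CNF³ this is Proposition 3.3, because $W(n,n)=n!\,u^{\binom n2}v^n>0$.

### 7.2 FORBIDDEN INDUCED SUBGRAPHS

A graph has no unary predicates, so the roles of its vertices must be read from the graph itself. We read them from four special vertices. Deleting any of the four will leave a graph in a class that is easy to count.

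A graph is *split* if its vertices can be partitioned into a clique and an independent set. Equivalently, it has no induced $2K_2$, $C_4$ or $C_5$ (Földes and Hammer, 1977).

Let $\mathcal K$ consist of the empty structure and the models of $Q_M$ in which $\prec$ is a linear order. Each member consists of $t$ tournaments. There are $m!\,\delta(m)$ members on a given $m$-element set, and membership depends only on the substructures with at most three elements.

Let $Y$ be the following tree with a left and a right side. A left vertex is adjacent to right vertices $y_0,\dots,y_t$, and each $y_j$ has $j$ further left neighbors, which are leaves. The vertex $y_j$ is identified by its degree. Let $s$ be the number of vertices of $Y$.

**The class.** A *frame* in a graph is a tuple $(v_1,v_2,v_3,v_4)$ of distinct vertices that induces exactly the edges $v_1v_2$ and $v_3v_4$. Among the remaining vertices, let $I$ contain those with no neighbor in the frame, $C$ those adjacent to all of it except $v_1$, and $D$ those adjacent to all of it. The frame is *good* if the following hold.

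- **(G1)** Every remaining vertex lies in $I\cup C\cup D$. The set $I$ is independent, and $C\cup D$ is a clique.
- **(G2)** Every component of the bipartite graph between $C$ and $I$ has at most $s$ vertices. A component isomorphic to $Y$, with its left side in $C$, is called a *gadget*.
- **(G3)** The edges between $D$ and the vertices $y_0(X)$ of the gadgets $X$ form a matching. If $y_0(X)$ is matched, we call $X$ *live* and denote the partner by $z(X)$.
- **(G4)** The live gadgets form a member of $\mathcal K$, where $T_j(X,X')$ means that $X\ne X'$ and $y_j(X)$ is adjacent to $z(X')$.

Let $\mathcal G$ consist of all split graphs and all graphs with a good frame.

**Lemma 7.2.** *The class $\mathcal G$ is defined by a computable finite list of forbidden induced subgraphs. A non-split member has exactly two good frames if $C\neq\emptyset$, and exactly eight otherwise.*

*Proof.* Consider a graph with a good frame. Deleting $v_1$ or $v_2$ leaves a split graph with clique $C\cup D\cup\{v_3,v_4\}$. Deleting $v_3$ or $v_4$ leaves a split graph with clique $C\cup D\cup\{v_2\}$. Hence the frame spans the only induced $2K_2$.

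If $C\ne\emptyset$, then $v_1$ is determined, and only $v_3$ and $v_4$ can be exchanged. If $C=\emptyset$, all eight frames on these four vertices are good.

Now delete a vertex outside the frame. A gadget of the smaller graph has $s$ vertices, so by (G2) it is a gadget of the original graph. If it is live, it was live before, with the same partner. The frame therefore stays good, and $\mathcal G$ is closed under induced subgraphs.

Suppose $G\notin\mathcal G$. If $G$ contains an induced $C_4$ or $C_5$, that subgraph is already outside $\mathcal G$. Otherwise fix an induced $2K_2$. None of its eight frames is good. For each of them, the first condition that fails is witnessed by at most $3(s+1)$ further vertices. The largest witness is three live gadgets with their partners.

The $2K_2$ and these eight witnesses induce a non-split graph. A good frame in it would have to lie on that $2K_2$, so there is none. Thus $\mathcal G$ is defined by forbidding its non-members with at most $4+24(s+1)$ vertices. ∎

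Let $Q\in$ IND define $\mathcal G$. Give a graph with $k$ edges the weight $w^k$, where $w=(p/(1-p))^2$. Then $\Pr_n(Q;p)$ is $(1-p)^{n^2}$ times the total weight of the members of $\mathcal G$ on $[n]$.

**The split members.** Call a clique a *side* if its complement is independent. Any two sides satisfy $|K\setminus K'|\le1$. Join two sides if one is obtained from the other by adding a vertex. We claim that the sides of a split graph form a tree.

They are connected: if $K\setminus K'=\{x\}$ and $K'\setminus K=\{y\}$, then $K\cup K'$ is a side when $xy$ is an edge, and $K\cap K'$ is a side otherwise. Since sides have at most two sizes, a cycle would contain four distinct sides $A_1\subset A_2\supset A_3\subset A_4$. This gives $|A_4\setminus A_1|=2$, which is impossible.

A tree has one more node than it has edges. The total weight of the split graphs is therefore

$$\sum_k\binom nk w^{\binom k2}(1+w)^{k(n-k)}-n\sum_k\binom{n-1}k w^{\binom{k+1}2}(1+w)^{k(n-1-k)}.$$

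**The other members.** Let $B(c,i,k)$ be the total weight of the bipartite graphs on fixed sides of sizes $c$ and $i$ that satisfy (G2) and have $k$ gadgets. There are finitely many types of component, so the exponential formula computes $B$ in polynomial time.

Consider graphs with a chosen good frame, with $|C|=c$, $|D|=d$ and $|I|=i$, where $c+d+i=n-4$. Those with $k$ gadgets, of which $m$ are live, have total weight

$$\frac{n!}{c!\,d!\,i!}\,w^{2+3c+4d+\binom{c+d}2}\cdot B(c,i,k)\cdot\binom km\binom dm m!\,w^m\cdot m!\,\delta(m)\,w^{t\binom m2}\cdot(1+w)^{d(i-k)-tm(m-1)}.$$

The first four factors account for (G1), (G2), (G3) and (G4). The last accounts for the pairs between $D$ and $I$ that remain unconstrained.

Divide by two or eight according to Lemma 7.2, sum over $c,d,i,k$, and add the split graphs. This expresses $\Pr_n(Q;p)$ as a combination of the $\delta(m)$ with polynomial-time coefficients. For $m\ge1$, the coefficient of $\delta(m)$ is zero when $n<(s+1)m+4$ and positive when $n=(s+1)m+4$. Hence $Q$ represents $\delta$.

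### 7.3 UNIONS OF CONJUNCTIVE QUERIES WITH DISEQUALITIES

We compute the probability that the query is false. The available constraints are now preserved by deleting tuples, so they cannot enforce $Q_M$. We first show that they can simulate arbitrary *soft* constraints. We then use soft constraints to check $Q_M$ along a path.

For now, we assume that certain predicates share a probability. The last step removes this assumption.

**Base predicates.** Write $Q_M=\forall\bar x\,\varphi(\bar x)$ with $\bar x=(x_1,x_2,x_3)$. The *base* predicates are $T_1,\dots,T_t$, a binary $S$, unary $F$ and $L$, and 4-ary $A^+_\sigma,A^-_\sigma$ for $\sigma\in\{0,1\}^3$. All the $A^\pm_\sigma$ share one probability.

Let $\Theta$ say that $S$ is a partial injection, that $F$ and $L$ have at most one element each, and that no $S$-edge enters $F$ or leaves $L$. Its negation is in UCQ$^{\neq}$.

**Soft constraints.** Let $\bar y$ be a tuple of eight variables. List all base atoms whose arguments are distinct variables from $\bar y$, and let $K$ be the length of the list. A *template* $\chi(\bar y)\in\{-1,0,1\}$ is any function of the truth values of these atoms and of the equalities among $\bar y$.

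For each template, introduce new predicates $Z_1,\dots,Z_{2K+2}$ of arity eight. All these predicates, for all templates, share one probability $\rho$. If $h$ entries of the list are true at $\bar y$, we require $Z_1(\bar y),\dots,Z_{2h}(\bar y)$ to be false. Of the next two atoms, we require that

- both be false, if $\chi(\bar y)=-1$;
- the first be false, if $\chi(\bar y)=0$;
- at least one be false, if $\chi(\bar y)=1$.

Given the base relations, these requirements are independent, and each holds with probability

$$(1-\rho)^{2h+1}\bigl(1+\rho\,\chi(\bar y)\bigr).\tag{1}$$

A violation persists when a $Z$-atom is made true. It also persists when a listed base atom is made true, because one of the first $2h+2$ atoms $Z_i(\bar y)$ was true, and $h$ increases. For each equality pattern of $\bar y$, violation is thus a monotone function of the atoms. So the statement "$\Theta$ fails or some requirement is violated" is a query $Q'\in$ UCQ$^{\neq}$.

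As $\bar y$ ranges over $[n]^8$, each ground base atom of arity $k$ occurs in the list exactly $n^{8-k}\,8!/(8-k)!$ times. The product of the factors $(1-\rho)^{2h}$ in (1) therefore multiplies the weight of every true $k$-ary base atom by the same positive number $\lambda_k$. We absorb it by changing each base probability $p_R$ to

$$p'_R=\frac{p_R\lambda_k}{1-p_R+p_R\lambda_k}.$$

This gives

$$\Pr\nolimits_n(\neg Q')=\kappa\cdot\mathbb E_{p'}\Bigl[\mathbf 1_\Theta\prod_{\chi}\prod_{\bar y}\bigl(1+\rho\,\chi(\bar y)\bigr)\Bigr].\tag{2}$$

Both the normalizing factor $\kappa>0$ and the interior vector $p'$ are computable in polynomial time. The $A^\pm_\sigma$ still share one probability.

**A walk that checks $Q_M$.** A *configuration* is a tuple $(\bar x,z,\sigma)\in[n]^3\times[n]\times\{0,1\}^3$. Associate with it the variable

$$\xi(\bar x,z,\sigma)=A^+_\sigma(\bar x,z)-A^-_\sigma(\bar x,z).$$

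These variables are independent, have mean zero, and have a common second moment $\theta>0$.

Fix $S,F,L$ satisfying $\Theta$, and fix $T_1,\dots,T_t$. Call $\bar x'$ the *successor* of $\bar x$ if, for some $i$, we have $x'_k=x_k$ for $k<i$, $S(x_i,x'_i)$, and $L(x_k)\wedge F(x'_k)$ for $k>i$. By $\Theta$, this is a partial injection on triples.

For a configuration $(\bar x,z,\sigma)$, obtain $\sigma^*$ from $\sigma$ by flipping each bit $i$ with $x_i=z$. Draw the following arcs.

- A *step* to $(\bar x,z',\sigma^*)$, if $S(z,z')$.
- A *carry* to $(\bar x',z',000)$, if $L(z)$, $F(z')$, $\sigma^*=111$, $\varphi(\bar x)$, and $\bar x'$ is the successor of $\bar x$.

Add two arcs with only one endpoint. If $F(f)$, an *entry* arc enters $((f,f,f),f,000)$. If $L(l)$ and $\varphi(l,l,l)$, an *exit* arc leaves $((l,l,l),l,000)$. Every configuration has at most one incoming arc and at most one outgoing arc.

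We use ten templates on $\bar y=(\bar x,z,\bar x',z')$. For each $\sigma$, one template equals the product of $\xi$ at the two ends of the arc from $(\bar x,z,\sigma)$ to a configuration over $(\bar x',z')$. It is zero if there is no such arc. The other two templates are nonzero only when all eight variables coincide, and equal $\xi$ at the endpoint of the entry arc and of the exit arc, respectively. Their values on structures violating $\Theta$ are irrelevant.

The product in (2) now has one factor $1+\rho\prod\xi$ for each arc. Expand it within one component of the configuration graph. A set of arcs has expectation zero unless it meets every configuration zero times or twice. So a cycle of length $k$ contributes $1+(\rho\theta)^k$. A path from the entry to the exit through $k$ configurations contributes $1+\rho(\rho\theta)^k$. Every other component contributes $1$.

**The components.** Between two consecutive carries, $z$ follows an $S$-path $P$ from $F$ to $L$. The condition $\sigma^*=111$ then says that $\bar x\in P^3$. Each carry advances $\bar x$ in the lexicographic order of $P^3$, so no cycle contains a carry. For the same reason, the entry is joined to the exit exactly when $P$ exists and $\varphi$ holds on all of $P^3$. That path has $|P|^4$ configurations.

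In the remaining cycles, $z$ goes around an $S$-cycle, say of length $k$. One round flips the bits $i$ for which $x_i$ lies on that cycle. Each triple $\bar x$ thus yields eight cycles of length $k$ if it avoids the $S$-cycle, and four cycles of length $2k$ otherwise. The $S$-cycle contributes

$$H(k)=\bigl(1+(\rho\theta)^k\bigr)^{8(n-k)^3}\bigl(1+(\rho\theta)^{2k}\bigr)^{4(n^3-(n-k)^3)}.$$

Give each triple $(S,F,L)$ satisfying $\Theta$ its probability under $p'$, multiplied by $H(k)$ for each of its cycles. Let $J$ be the total of these weights. Let $J_m$ be the part of the total in which $P$ exists and has $m$ elements.

Up to a common factor, the weights are multiplicative over the paths and cycles of $S$. The exponential formula, with two extra variables that count the marks $F$ and $L$, therefore computes $J$ and $J_m$ in polynomial time. Averaging over $T_1,\dots,T_t$ gives

$$\Pr\nolimits_n(\neg Q')=\kappa\Bigl(J+\sum_{m=1}^nJ_m\,\rho\,(\rho\theta)^{m^4}\Pr\nolimits_m(Q_M;p')\Bigr).$$

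By Proposition 3.3, this is a combination of $\delta(0),\dots,\delta(n)$ with polynomial-time coefficients. Since $J_n>0$, the coefficient of $\delta(n)$ is nonzero.

**Forcing equal probabilities.** Merge all $Z$-predicates into one predicate with an extra argument, using distinct elements $c_1,\dots,c_N$ to select among them. Merge the $A^\pm_\sigma$ into a second predicate in the same way. Call the resulting formula $Q'(\bar c)$.

Add unary predicates $C_1,\dots,C_N$. Let $Q$ say that some $C_i$ has two elements, or two of them intersect, or

$$\exists\bar c\;\Bigl(\bigwedge_iC_i(c_i)\wedge Q'(\bar c)\Bigr).$$

Then $Q\in$ UCQ$^{\neq}$, and for every interior $p$,

$$\Pr\nolimits_n(\neg Q)=\eta_0+\eta_1\Pr\nolimits_n(\neg Q').$$

Here $\eta_1$ is the probability that the $C_i$ are distinct singletons. The term $\eta_0$ is the probability that they are disjoint, have at most one element each, and at least one is empty. Both are computable in polynomial time, and $\eta_1>0$ for $n\ge N$. Hence $Q$ represents $\delta$. This completes the proof of Theorem 4.2. ∎

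## 8 RELATED WORK

Our starting point is the discussion of symmetric weights by Gribkoff et al. (2014). They also give an undecidability result, for tractability of unrestricted first-order sentences with asymmetric weights. It does not apply to CNF, and it does not produce sentences of intermediate complexity.

Kazemi et al. (2016) showed that domain recursion handles the clause in the introduction. Later positive results cover counting quantifiers (Kuželka, 2021), ordered domains (Tóth et al., 2026), and graphs of bounded treewidth (Zou et al., 2026). Lower bounds were proved by Jaeger (2015) and Beame et al. (2015), and for two linear orders by Tóth et al. (2026).

The closest of these works is Beame et al. (2015), who encode a counting machine in three variables using existential quantifiers. Skolemization (Van den Broeck et al., 2014) converts such an encoding to CNF. However, it preserves the count only when the new predicates have a weight $-1$, and it gives no matching upper bound at actual probabilities. Lemma 3.2 and Proposition 3.3 supply that bound.

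Several ideas come from other areas. Theorem 4.2 is a counting analogue of the theorem of Feder and Vardi (1998) that three fragments of SNP realize every NP problem up to polynomial-time equivalence. Garrabrant and Pak (2016) cancel broken computations by an involution. They prove that it is undecidable whether two finite sets of permutation patterns give the same counts modulo 2, whereas Theorem 5.3 concerns exact counts for graphs. Our arrays are a nondeterministic form of trellis automata, and the expansion in Section 7.3 is the high-temperature expansion of the Ising model. Theorem 5.2 combines universal search (Levin, 1973) with the verification of finite soundness statements, as in Krajíček and Pudlák (1989) and Chen and Flum (2012).

## 9 CONCLUSION

Symmetric WFOMC realizes every counting problem with unary input, already for three-variable CNF, for forbidden induced subgraphs, and for negation-free queries with disequalities. Unless $\#\mathrm P_1\subseteq\mathrm{FP}$, these languages have neither a dichotomy nor a complete set of lifted inference rules. A complete algorithm in the weaker sense of Section 5.2 exists exactly when #SAT has an optimal algorithm. Under the same assumption, an effective classification is possible only for languages that contain none of the three. Unions of conjunctive queries without disequalities are the natural next case.

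## A APPENDIX

### A.1 PROOF OF LEMMA 3.1

**Normalizing the machine.** By the usual oblivious simulation, we build from $M$ a one-tape nondeterministic machine $M'$ that starts on square 1 of a blank one-way tape. Its first step is stationary. It then writes $1^n$ for a guessed $n$, in exactly one way for each $n$, and marks off a work zone whose length is given by the clock of $M$.

For each tick of the clock, $M'$ makes one full sweep of the zone and back. During the sweep it simulates one step of $M$, or does nothing if $M$ has halted. Finally it returns to square 1 and enters an accepting or a rejecting state. There it idles by a single stationary transition.

The halting runs with guess $n$ correspond bijectively to the runs of $M$ on $1^n$. They all halt after the same number $\tau(n)\ge n+1$ of steps. The function $\tau$ is strictly increasing and polynomially bounded, and it is computed by following one such run. Put

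$$h(m)=\sum_{n:\ \tau(n)\le m-2}\mathrm{gap}_M(n).$$

Then $\mathrm{gap}_M(n)=h(\tau(n)+2)-h(\tau(n)+1)$, so $h\equiv\mathrm{gap}_M$.

**The tableau.** The *content* of a square is its symbol, together with the transition about to be taken if the square is scanned. A transition includes its source state. A *label* is a triple of contents, whose left entry may instead be an end marker $\triangleright$. The label of cell $(i,j)$ is meant to describe squares $i-1,i,i+1$ after $j-2$ steps. A labeling is *valid* if the following hold.

- **(V1)** For $j-i\ge2$, the last two entries at $(i,j)$ equal the first two at $(i+1,j)$.
- **(V2)** For $j-i\ge2$, the middle entry at $(i,j)$ has the symbol, and the state or absence of a state, dictated by the label at $(i,j-1)$.
- **(V3)** For $j=i+1$, the right entry is an unscanned blank. The middle entry is a blank, scanned in the initial state if the left entry is $\triangleright$, and unscanned otherwise.
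- **(V4)** For $i=1$, the left entry is $\triangleright$.

Since the first step is stationary, after $j-2\ge1$ steps the head has visited only squares up to $j-2$. By induction on $j$, the valid labelings of size $m$ correspond bijectively to the possible sequences of the first $m-1$ transitions of $M'$. Such a sequence has halted within $m-2$ steps exactly when the middle entry at $(1,m)$ shows a halting state.

**The array.** A guess is a pair $(\lambda,r)$ consisting of a label and a bit. A message is either $\bot$ or a label with two flags. In state $(a,b,(\lambda,r))$, the function $\mu$ returns $\lambda$ with the following flags.

- If $a$ or $b$ is $\bot$, the first flag says that $\lambda$ satisfies (V3). The second says that its left entry is $\triangleright$.
- Otherwise, the first flag says that the first flags of $a$ and $b$ are set, and that their labels and $\lambda$ satisfy (V1) and (V2). The second says that the second flag of $a$ is set and that the left entry of $\lambda$ is $\triangleright$.

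In a run, both flags of $\mu(s_{1m})$ are set exactly when the guessed labeling is valid.

Define $o$ to be $0$ if both flags are set and the middle entry of $\lambda$ is accepting. Define it to be $1$ if both are set and the middle entry is rejecting. In all other cases let $o=r$. These other cases cancel in the sum over $r$, so

$$g(m)=2^{\binom m2}\sum_{n:\ \tau(n)\le m-2}\mathrm{gap}_M(n).\tag{3}$$

Hence $g\equiv h\equiv\mathrm{gap}_M$. ∎
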